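# Exact Conditions for Uniqueness of the Fixed Point Defining Minimal Polytopic Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable linear system with a polytopic disturbance set containing the origin, the smallest robust positive invariant (RPI) polytope with prescribed normal vectors solves a fixed-point equation. Mulagaleti, Bemporad and Zanon stated that the solution is unique whenever the normals admit a contractive polytope. We show that this fails in dimension three, and we replace it by exact results. If an RPI polytope with the given normals exists, the equation becomes uniquely solvable once an explicit set of coordinates is set to zero. If the normals admit a contractive polytope, the unmodified equation is uniquely solvable if and only if the normals in that set are contractive on their own. In the same setting, we classify the systems for which all normals give uniqueness and the normals for which all systems do. For rational data, uniqueness is decidable in polynomial time for one disturbance set, while deciding it for all disturbance sets with given normals is coNP-complete.

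**Index Terms:** Invariant sets, Disturbance sets, Constrained linear systems, Fixed points.

## I. Introduction

Robust positive invariant (RPI) sets bound the effect of persistent disturbances on a dynamical system, and most robust constrained controllers are built on them [1], [2]. Since the minimal RPI set is rarely a polytope, it is common to fix normal vectors in advance and look for the smallest RPI polytope with those normals. Raković, Kouvaritakis and Cannon [3] showed that its right-hand side is the least solution of an equation $c(\epsilon)+d=\epsilon$, where $d$ collects support values of the disturbance. Trodden [4] proved that the solution is unique if $d>\mathbf 0$, and computed it by one linear program (LP).

The condition $d>\mathbf 0$ fails as soon as one normal is orthogonal to the disturbance directions. Mulagaleti, Bemporad and Zanon [5, Theorem 1] therefore stated uniqueness for all $d\ge\mathbf 0$, assuming that the normals admit a contractive polytope. They used this to replace the lower level of a bilevel design problem by the equation. Their later work [6] uses implicit RPI sets instead.

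Equations of the same form occur in dynamic programming. Bertsekas [7] proved uniqueness when every noncontractive policy has infinite cost, and identified the largest solution without that hypothesis. Uniqueness under observability-type hypotheses is proved in [8], [9]. In program analysis, Gawlitza and Seidl [10] compute least solutions by a sequence of LPs. These results do not determine which systems and normals give a unique solution.

In this paper, we settle that question for stable systems and polytopic disturbance sets containing the origin. Theorem 1 of [5] is false as stated, so we do not extend it literally. We give a counterexample and prove the following.

1. If any RPI polytope with the given normals exists, the smallest one is the unique solution of the equation together with $\epsilon_{J_*}=\mathbf 0$, for an explicit index set $J_*$ (Theorem 1). This supplies the reformulation sought in [5] without its contractivity assumption. It is close in spirit to [10], and the new element is the geometric description of $J_*$.
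2. Under the assumption of [5], the unmodified equation has a unique solution if and only if $J_*$ is contractive (Theorem 2).
3. Under the same assumption, we classify the systems for which the claim of [5] holds for all normals (Theorem 3), and the normals for which it holds for all systems (Theorem 4).
4. Deciding whether the claim holds for all disturbance sets with given normals is coNP-complete (Theorem 5). It can always be enforced by adding normals (Proposition 1).

Sections II and III contain the notation and the problem. Section IV characterizes the minimal set and uniqueness, and Section V gives the two classifications. Section VI treats variable disturbance sets, and Section VII presents the counterexamples.

## II. Notation and Preliminaries

Inequalities between vectors or matrices, including strict ones, hold entrywise. We write $E_i$ for a row of $E$, and $E_I$, $\epsilon_I$, $\Lambda_{IJ}$ for restrictions to index sets. The symbols $\oplus$, $h_{\mathcal X}$ and $\rho$ denote Minkowski sum, support function and spectral radius. A square matrix $\Lambda$ is *stable* if $\rho(\Lambda)<1$. For a subspace $\mathcal S$, we denote by $\mathcal S^\perp$ the space of row vectors that vanish on $\mathcal S$. The $k$-th iterate of a map $f$ is $f^k$.

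We use two standard facts about a square matrix $\Lambda\ge\mathbf 0$.

- (N1) If $\Lambda y<y$ for some $y\ge \mathbf 0$, then $\Lambda$ is stable.
- (N2) If $\Lambda$ is stable, then $(\mathbf I-\Lambda)^{-1}\ge\mathbf 0$. Hence $u\le\Lambda u+d$ implies $u\le(\mathbf I-\Lambda)^{-1}d$.

## III. Problem Definition

### A. Polytopic RPI sets

Consider the system
$$x(t+1)=Ax(t)+Bw(t),\qquad x\in\mathbb R^n,\quad w\in\mathcal W,$$
and the sets $\mathbb X(\epsilon):=\{x:Ex\le\epsilon\}$, with $E\in\mathbb R^{m\times n}$. The following assumption is in force throughout, including when we quantify over systems or over $E$.

**Assumption 1.** The matrix $A$ is stable, and $\mathcal W$ is a polytope containing the origin. The rows of $E$ are nonzero, and $\mathbb X(\mathbf 0)=\{\mathbf 0\}$. □

A set $\mathcal X$ is RPI if $A\mathcal X\oplus B\mathcal W\subseteq\mathcal X$. Every nonempty closed RPI set contains the origin, so we only consider $\epsilon\ge\mathbf 0$. Define
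$$c_i(\epsilon):=h_{A\mathbb X(\epsilon)}(E_i^\top),\quad b_i(\epsilon):=h_{\mathbb X(\epsilon)}(E_i^\top),\quad d_i:=h_{B\mathcal W}(E_i^\top),$$
and $f(\epsilon):=c(\epsilon)+d$. Then $\mathbb X(\epsilon)$ is RPI if and only if $f(\epsilon)\le\epsilon$. A *fixed point* is a solution of
$$c(\epsilon)+d=\epsilon,\qquad\epsilon\ge\mathbf 0.\tag{1}$$

The map $f$ is monotone and continuous, by (2) below. Suppose that some $\mathbb X(\epsilon)$ is RPI. Then $f^k(\mathbf 0)$ is nondecreasing and bounded by every such $\epsilon$. As in [3], its limit $\epsilon_*$ is the least fixed point, and $\mathbb X(\epsilon_*)$ is the smallest RPI set of the family.

The next assumption is used only where stated.

**Assumption 2** ([5]). There is $\hat\epsilon\ge\mathbf 0$ with $c(\hat\epsilon)+\mathbf 1\le b(\hat\epsilon)$. □

Theorem 1 of [5] asserts that, under Assumption 2, $\epsilon_*$ is the only fixed point. Our problem is to determine when this is true.

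### B. Contractive index sets

For $I\subseteq\{1,\dots,m\}$, let
$$\mathcal K_I:=\{x:E_Ix\le\mathbf 0\},\qquad\mathcal L_I:=\{\Lambda\ge\mathbf 0:\Lambda E_I=E_IA\}.$$
We call $I$ *closed* if $\mathcal L_I\ne\emptyset$. By Farkas' lemma, this means $A\mathcal K_I\subseteq\mathcal K_I$. We call $I$ *contractive* if $\mathcal L_I$ contains a stable matrix. The empty set is closed and contractive.

For closed $I$, $i\in I$ and $y\ge\mathbf 0$, LP duality gives
$$c^I_i(y):=\max\{E_iAx:E_Ix\le y\}=\min\{\lambda^\top y:\lambda\ge\mathbf 0,\ \lambda^\top E_I=E_iA\}.\tag{2}$$
The minimum is attained at one of finitely many vertices. Thus $c^I$ is continuous, monotone, concave and positively homogeneous. Moreover, $c^I(y)\le\Lambda y$ for all $\Lambda\in\mathcal L_I$, with equality for some $\Lambda$, which we call *active* at $y$. The full index set is closed, its map is $c$, and we write $\mathcal L$ for its set of matrices.

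**Lemma 1.** For a nonempty closed set $I$, the following are equivalent:

1. $I$ is contractive.
2. The only solution of $\mathbf 0\le y\le c^I(y)$ is $y=\mathbf 0$.
3. Some $y\ge\mathbf 0$ satisfies $c^I(y)<y$.

Assumption 2 holds if and only if the full index set is contractive. □

*Proof.* Statement 1 implies 2 by (N2). Statement 3 implies 1 by (N1), applied to an active matrix.

Assume 2. The sequence $y^0=\mathbf 0$, $y^{k+1}=c^I(y^k)+\mathbf 1$ is nondecreasing, so $y^k\le c^I(y^k)+\mathbf 1$. If it were unbounded, a limit point of $y^k/\|y^k\|_1$ would violate 2. Hence it converges, and its limit satisfies 3.

Assumption 2 gives $c(\hat\epsilon)<b(\hat\epsilon)\le\hat\epsilon$. Conversely, if $c(y)<y$, then $y>\mathbf 0$ and $A\mathbb X(y)\subseteq\gamma\mathbb X(y)$ for some $\gamma\in(0,1)$. Thus $c(y)\le\gamma b(y)$ with $b(y)>\mathbf 0$, and a large multiple of $y$ serves as $\hat\epsilon$. ∎

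**Remark 1.** In [5], fixed points are restricted to $\epsilon\le\|d\|_\infty\hat\epsilon$, and $b(\mathbf 1)=\mathbf 1$ is imposed. Neither convention matters. By (N1) and (N2) for a matrix active at $\hat\epsilon$, every fixed point obeys that bound. Scaling the rows of $E$ to unit length gives $b(\mathbf 1)=\mathbf 1$, and changes neither contractivity nor the number of fixed points. □

### C. Flats

A *flat* is a cone $\mathcal K_I$ that is a linear subspace. For a flat $\mathcal S$, let
$$J(\mathcal S):=\{i:E_i\in\mathcal S^\perp\}.$$
Then $\mathcal S=\mathcal K_{J(\mathcal S)}$, so these rows positively span $\mathcal S^\perp$. If $\mathcal S$ is invariant, meaning $A\mathcal S\subseteq\mathcal S$, then $J(\mathcal S)$ is closed.

The space $\mathbb R^n=\mathcal K_\emptyset$ is a flat, and intersections of flats are flats. We can therefore define
$$\mathcal S_*:=\text{the smallest invariant flat containing }B\mathcal W,\qquad J_*:=J(\mathcal S_*).$$
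Both depend on $B\mathcal W$ only through its linear span.

## IV. Characterization of the Minimal RPI Polytope

### A. An equation that selects the minimal set

We first relate $J_*$ to the iteration from the origin. Let $Z_k$ be the set of zero coordinates of $f^k(\mathbf 0)$. By (2), $Z_0=\{1,\dots,m\}$ and
$$Z_{k+1}=\{i:d_i=0,\ E_iA\text{ is a nonnegative combination of the rows of }E_{Z_k}\}.\tag{3}$$
These sets decrease, so they equal a fixed set $Z$ for all $k\ge m$. We denote its complement by $M$.

**Lemma 2.** The set $Z$ is closed, $J_*\subseteq Z$, and $\mathcal S_*=\operatorname{span}\mathcal K_Z$. With $P:=Z\setminus J_*$, every $\Lambda\in\mathcal L_Z$ has $\Lambda_{J_*P}=\mathbf 0$ and a stable block $\Lambda_{PP}$. Consequently, $Z$ is contractive if and only if $J_*$ is. □

*Proof.* By (3), $Z$ is closed and $d_Z=\mathbf 0$. By induction on $k$, $Z$ contains every closed set on which $d$ vanishes.

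Let $J$ consist of the indices in $Z$ whose rows vanish on $\mathcal K_Z$. Choose $x_0\in\mathcal K_Z$ with $E_{Z\setminus J}x_0<\mathbf 0$. If $E_Jx\le\mathbf 0$, then $x+tx_0\in\mathcal K_Z$ for large $t$. Hence $\mathcal K_J=\operatorname{span}\mathcal K_Z$. This is an invariant flat containing $B\mathcal W$, because $\mathcal K_Z$ is invariant and contains $B\mathcal W$.

If $\mathcal S$ is any such flat, then $J(\mathcal S)$ is closed and $d$ vanishes on it. Thus $J(\mathcal S)\subseteq Z$ and $\mathcal K_Z\subseteq\mathcal S$. This proves $\mathcal S_*=\operatorname{span}\mathcal K_Z$ and $J_*=J$.

Now put $\eta:=-E_Z\sum_{k\ge0}A^kx_0$. Each $A^kx_0$ lies in $\mathcal K_Z$, so $\eta_J=\mathbf 0$ and $\eta_P>\mathbf 0$. Every $\Lambda\in\mathcal L_Z$ satisfies
$$\Lambda\eta=\eta+E_Zx_0.$$
The rows in $J$ give $\Lambda_{JP}=\mathbf 0$. The rows in $P$ give $\Lambda_{PP}\eta_P<\eta_P$, so $\Lambda_{PP}$ is stable by (N1).

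Therefore $\Lambda$ is stable exactly when $\Lambda_{JJ}$ is. This block belongs to $\mathcal L_J$, and it can be replaced by any element of $\mathcal L_J$ without leaving $\mathcal L_Z$. The last claim follows. ∎

The next proof adapts the classical scaling argument for concave operators [11], which is also used in [4].

**Lemma 3.** Suppose that $\mathbf 0\le u\le f(u)$ and $u_{J_*}=\mathbf 0$. Then $u\le\bar u$ for every $\bar u\ge\mathbf 0$ with $f(\bar u)\le\bar u$. □

*Proof.* For $\Lambda\in\mathcal L_Z$ we have $u_Z\le\Lambda u_Z$, hence $u_P\le\Lambda_{PP}u_P$. Lemma 2 and (N2) give $u_Z=\mathbf 0$.

Let $t$ be the largest number in $[0,1]$ with $tu\le\bar u$. Since $f^m$ is monotone and concave,
$$\bar u\ge f^m(\bar u)\ge f^m(tu)\ge tu+(1-t)f^m(\mathbf 0).$$
If $t<1$, then $\bar u_M>tu_M$. As $u_Z=\mathbf 0$, this contradicts the choice of $t$. ∎

Consider the system
$$c(\epsilon)+d=\epsilon,\qquad\epsilon\ge\mathbf 0,\qquad\epsilon_{J_*}=\mathbf 0,\tag{4}$$
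and the LP
$$\max_{\epsilon\ge\mathbf 0,\ \xi^1,\dots,\xi^m}\mathbf 1^\top\epsilon\quad\text{s.t.}\quad\epsilon_i\le E_iA\xi^i+d_i,\ \ E\xi^i\le\epsilon\ \ (i=1,\dots,m),\quad\epsilon_{J_*}=\mathbf 0.\tag{5}$$
Without its last constraint, (5) is a form of the LP of [4].

**Theorem 1.** Under Assumption 1, the following are equivalent: some $\mathbb X(\epsilon)$ with $\epsilon\ge\mathbf 0$ is RPI; system (4) is solvable; LP (5) is bounded. In that case, $\epsilon_*$ is the only solution of (4) and the only optimal $\epsilon$ in (5). □

*Proof.* The feasible vectors $\epsilon$ of (5) are exactly the vectors $u$ of Lemma 3. They include all iterates $f^k(\mathbf 0)$, because $J_*\subseteq Z$.

If (5) is bounded, these iterates converge to a solution of (4). A solution of (4) defines an RPI set. If an RPI set exists in the family, then $\epsilon_*$ is feasible in (5) and dominates every feasible vector, by Lemma 3. So (5) is bounded and $\epsilon_*$ is its only optimizer.

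Finally, a solution of (4) is feasible in (5), hence at most $\epsilon_*$. It equals $\epsilon_*$ because $\epsilon_*$ is the least fixed point. ∎

### B. Uniqueness for the unmodified equation

We now determine when the constraint $\epsilon_{J_*}=\mathbf 0$ can be dropped.

**Theorem 2.** Suppose that Assumption 1 holds and that some $\mathbb X(\epsilon)$ with $\epsilon\ge\mathbf 0$ is RPI. The following are equivalent:

- (a) $J_*$ is contractive.
- (b) $\epsilon_*=\Lambda\epsilon_*+d$ for some stable $\Lambda\in\mathcal L$.
- (c) Assumption 2 holds and $\epsilon_*$ is the only solution of (1).
- (d) $f^k(\epsilon)\to\epsilon_*$ for every $\epsilon\ge\mathbf 0$.
- (e) $\epsilon_*$ is optimal in (5) with the constraint $\epsilon_{J_*}=\mathbf 0$ removed.
- (f) The equations $\epsilon=f(\epsilon)+\delta\mathbf 1$, $\delta>0$, have solutions $\epsilon_\delta\ge\mathbf 0$ that tend to $\epsilon_*$ as $\delta\to0^+$.

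The convergence in (d) is then geometric. In particular, under Assumptions 1 and 2, the fixed point is unique if and only if $J_*$ is contractive. □

*Proof.* Note that $\epsilon_*$ vanishes on $Z$ and is positive on $M$.

*(a) implies (b).* By Lemma 2, $\mathcal L_Z$ contains a stable matrix. Take $\Lambda\in\mathcal L$ active at $\epsilon_*$, and replace its rows in $Z$ by the rows of that matrix, padded with zeros. We still have $\Lambda\in\mathcal L$ and $\epsilon_*=\Lambda\epsilon_*+d$. Now $\Lambda_{ZM}=\mathbf 0$ and $\Lambda_{ZZ}$ is stable. Furthermore,
$$\epsilon_*-\Lambda^m\epsilon_*=\sum_{k<m}\Lambda^kd\ge f^m(\mathbf 0).$$
The rows in $M$ give $(\Lambda_{MM})^m(\epsilon_*)_M<(\epsilon_*)_M$. By (N1), $\Lambda_{MM}$ is stable, and so is $\Lambda$.

*(b) implies (c)–(f).* Assumption 2 follows from Lemma 1. If $\mathbf 0\le u\le f(u)$, then $u\le\Lambda u+d$, so $u\le\epsilon_*$ by (N2). This gives (c) and (e).

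The iterates of $f+\delta\mathbf 1$ starting from $\epsilon_*$ are nondecreasing and bounded by $\epsilon_*+\delta(\mathbf I-\Lambda)^{-1}\mathbf 1$. Their limits give (f).

Choose $\theta\in(0,1)$ with $f^m(\mathbf 0)\ge\theta\epsilon_*$. Concavity gives $f^m(t\epsilon_*)\ge(t+(1-t)\theta)\epsilon_*$ for $t\in[0,1]$. By induction,
$$\big(1-(1-\theta)^{\lfloor k/m\rfloor}\big)\epsilon_*\le f^k(\mathbf 0)\le f^k(\epsilon)\le\epsilon_*+\Lambda^k(\epsilon-\epsilon_*).$$
This proves (d), with a geometric rate.

*If (a) fails, then (c)–(f) fail.* By Lemmas 1 and 2, there is $y\ne\mathbf 0$ with $\mathbf 0\le y\le c^Z(y)$. For each $i\in Z$, choose $\xi^i$ with $E_Z\xi^i\le y$ and $E_iA\xi^i\ge y_i$. Take $\tau>0$ so small that $\tau E_M\xi^i\le(\epsilon_*)_M$ for all these $i$, and define
$$u_Z:=\tau y,\qquad u_M:=(\epsilon_*)_M.$$
Then $\tau\xi^i\in\mathbb X(u)$, so $f_i(u)\ge u_i$ for $i\in Z$. For $i\in M$, the same inequality follows from $u\ge\epsilon_*$. Thus
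$$\epsilon_*\le u\le f(u),\qquad u\ne\epsilon_*.$$
This rules out (e). It also rules out (d), since $f^k(u)\ge u$.

If Assumption 2 holds, take a stable $\Lambda\in\mathcal L$. By (N2), the nondecreasing sequence $f^k(u)$ is bounded by $(\mathbf I-\Lambda)^{-1}d$. Its limit is a second fixed point, so (c) fails.

If $\epsilon_\delta$ exists, a matrix $\Lambda$ active at $\epsilon_\delta$ is stable by (N1). Then $u\le(\mathbf I-\Lambda)^{-1}d\le\epsilon_\delta$, so (f) fails.

For the final assertion, Assumption 2 makes $\mathbb X(\|d\|_\infty\hat\epsilon)$ RPI. ∎

**Remark 2.** The polytope $\mathbb X(\epsilon_*)$ agrees with $\mathcal K_Z$ near the origin, so its span is $\mathcal S_*$. Uniqueness can therefore fail only if the minimal polytope is not full-dimensional. Condition (a) plays the role that detectability plays for Riccati equations. Stability of $A$ does not imply it, because the rows in $J_*$ must certify contraction without help from the other rows. □

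**Remark 3.** For rational data, (a) can be tested in polynomial time. After computing $d$, recursion (3) needs at most $m^2$ linear feasibility tests. At most $m$ further tests select $J_*$, the indices of the rows that vanish on $\mathcal K_Z$. By Lemma 1, (a) fails exactly when the linear system
$$y\ge\mathbf 0,\quad\mathbf 1^\top y=1,\quad y_i\le E_iA\xi^i,\quad E_{J_*}\xi^i\le y\quad(i\in J_*)$$
is feasible. □

## V. Characterizing the Systems and Normals That Guarantee Uniqueness

### A. Systems for which all normals give uniqueness

Let $\mathcal R$ be the span of $\bigcup_{t\ge0}A^tB\mathcal W$, and let $r:=n-\dim\mathcal R$. For every $E$ we have $\mathcal R\subseteq\mathcal S_*$.

We use the Minkowski–Radon inequality [12]: a convex body $\mathcal P\subset\mathbb R^k$ with centroid at the origin satisfies $-\mathcal P\subseteq k\mathcal P$.

**Theorem 3.** Fix $(A,B,\mathcal W)$ as in Assumption 1. The fixed point is unique for every $E$ satisfying Assumptions 1 and 2 if and only if one of the following holds:

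1. $r\in\{0,n\}$.
2. $0<r<n$, and there is $\alpha>-1/r$ such that $vA=\alpha v$ for all $v\in\mathcal R^\perp$. □

*Proof. Sufficiency.* We verify that $J:=J_*$ is contractive. If $r=0$, then $J$ is empty. If $r=n$, then $\mathcal S_*=\{\mathbf 0\}$, so $J$ is the full index set and Assumption 2 applies.

In case 2, we may assume $J\neq\emptyset$. We have $E_JA=\alpha E_J$ and $|\alpha|<1$. For $\alpha\ge0$, use $\alpha\mathbf I\in\mathcal L_J$.

For $\alpha<0$, regard $\{x:E_Jx\le\mathbf 1\}$ as a convex body in $\mathbb R^n/\mathcal S_*$, a space of dimension at most $r$. Moving its centroid to the origin gives a body $\{x:E_Jx\le y\}$ with $y>\mathbf 0$. The Minkowski–Radon inequality yields $c^J(y)\le r|\alpha|y<y$.

*Necessity.* Suppose that neither condition holds. We first construct a matrix $G$ whose rows positively span $\mathcal R^\perp$ and form a noncontractive set $J$. Such a set is closed, since $\mathcal R$ is invariant.

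Suppose $A$ acts on $\mathcal R^\perp$ as a scalar $\alpha\le-1/r$. Take $r+1$ rows that span $\mathcal R^\perp$ and sum to zero. Each has minimum $-r$ on $\{x:Gx\le\mathbf 1\}$. Hence $c^J(\mathbf 1)=r|\alpha|\mathbf 1\ge\mathbf 1$.

Otherwise, $v$ and $vA$ are independent for some $v\in\mathcal R^\perp$. Extend $g_1:=v$ and $g_2:=vA-v$ to a basis $g_1,\dots,g_r$ of $\mathcal R^\perp$, and let $G$ have rows $\pm g_j$. Let $y$ equal $1$ on $\pm g_1$ and $0$ elsewhere. Since $g_1A=g_1+g_2$, we get $c^J(y)\ge y$. In both cases $J$ is noncontractive, by Lemma 1.

It remains to add rows so that Assumption 2 holds. Choose a norm with $\|A\|=\gamma<1$, and fix $0<\delta<1-\gamma$. Since $r<n$, the complement of $\mathcal R^\perp$ is dense in the dual unit ball. Take a finite $\delta$-net of that ball outside $\mathcal R^\perp$, and collect it in a matrix $H$. Then $\max_iH_ix\ge(1-\delta)\|x\|$.

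Scale the rows of $G$ into the dual unit ball, and let $E$ consist of $G$ and $H$. Then
$$c(\mathbf 1)\le\frac{\gamma}{1-\delta}\mathbf 1<\mathbf 1,$$
so Assumption 2 holds. The subspace $\mathcal R$ is an invariant flat, so $\mathcal S_*=\mathcal R$ and $J_*=J$. By Theorem 2, the fixed point is not unique. ∎

### B. Normals for which all systems give uniqueness

Here the relevant property is that projecting along a flat creates no new normals.

**Theorem 4.** Fix $E$ as in Assumption 1. The fixed point is unique for every $(A,B,\mathcal W)$ for which Assumptions 1 and 2 hold if and only if
$$\mathbb X(\epsilon)\oplus\mathcal S=\{x:E_Jx\le b_J(\epsilon)\},\qquad J=J(\mathcal S),\tag{6}$$
for every flat $\mathcal S$ and every $\epsilon\ge\mathbf 0$. If (6) fails, there is a counterexample with $\operatorname{rank}A=1$ and $A^2=\mathbf 0$. □

*Proof. Sufficiency.* Let $J=J_*$ and $y=b_J(\hat\epsilon)$. For $i\in J$, the row $E_iA$ vanishes on $\mathcal S_*$. So (6) gives $c^J_i(y)=c_i(\hat\epsilon)<y_i$, and Theorem 2 applies.

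*Necessity.* Suppose that (6) fails for $\mathcal S$ and $\epsilon$.

*Step 1: a new normal.* Let $\mathcal C:=\{\lambda\ge\mathbf 0:\lambda^\top E\in\mathcal S^\perp\}$. By Farkas' lemma, $\mathbb X(\epsilon)\oplus\mathcal S$ is described by the inequalities $\lambda^\top Ex\le\lambda^\top\epsilon$, where $\lambda$ ranges over the extreme rays of $\mathcal C$. If each such $\lambda^\top E$ were zero or a positive multiple of a row of $E_J$, then (6) would hold. Hence, for some extreme $\lambda$, the row $v:=\lambda^\top E\in\mathcal S^\perp$ is neither.

Let $I$ be the support of $\lambda$. By extremality, the vectors $\mu$ with $\mu^\top E_I\in\mathcal S^\perp$ are the multiples of $\lambda_I$. Therefore
$$E_I\mathcal S=\{q:\lambda_I^\top q=0\}.\tag{7}$$

*Step 2: a direction that detects it.* Choose $z_0$ with $vz_0=0$ such that $E_jz_0\ne0$ whenever $j\in J$ and $E_j$ is not parallel to $v$. This excludes only finitely many proper subspaces of the null space of $v$. By (7), there is $z\in z_0+\mathcal S$ with $E_Iz=\mathbf 0$. We still have $vz=0$ and $E_Jz=E_Jz_0$.

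Put $\zeta:=\max(Ez,\mathbf 0)$, taken entrywise, and
$$\mathcal P:=\mathbb X(\zeta)\ \subseteq\ \mathcal P':=\{x:E_Jx\le\zeta_J\}.$$
Since $\zeta_I=\mathbf 0$, the range of $v$ on $\mathcal P$ is an interval $[-\beta,0]$. Since the rows of $E_J$ positively span $\mathcal S^\perp$, its range on $\mathcal P'$ is a bounded interval $[s_0,t_0]\supseteq[-\beta,0]$.

We claim that $t_0>0$. Otherwise, duality gives $v=\mu^\top E_J$ with $\mu\ge\mathbf 0$ and $\mu^\top\zeta_J=0$. Then $E_jz\le0$ on the support of $\mu$, and $vz=0$ forces equality there. All these rows are thus parallel to $v$, and one is a positive multiple of $v$. This contradicts Step 1.

It follows that $\omega:=t_0-s_0>\beta$. Also $\zeta_J\ne\mathbf 0$, since otherwise $\mathcal P'=\mathcal S$ and $t_0=0$.

*Step 3: the system.* Set $A:=zv/\omega$. Then $A$ has rank one, $A^2=\mathbf 0$ and $A\mathcal S=\{\mathbf 0\}$. For $s\le0\le t$, the vector
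$$\eta(s,t):=sEz+(t-s)\zeta$$
lists the support values of the segment $[s,t]z$. Moreover, $\mathbb X(\eta(s,t))=sz+(t-s)\mathcal P$, so
$$c(\eta(s,t))=\frac{t-s}{\omega}\,\eta(-\beta,0).$$
Every $c(u)$ has the form $\eta(s,t)$, because $A\mathbb X(u)$ is such a segment. Since $\beta<\omega$, the iterates of $c$ tend to zero from every $u\ge\mathbf 0$. Statement 2 of Lemma 1 follows for the full index set, so Assumption 2 holds.

On the other hand, let $y:=\eta(s_0,t_0)_J$. It is nonzero, since $y\ge t_0\zeta_J$. The set $\{x:E_Jx\le y\}=s_0z+\omega\mathcal P'$ is mapped by $A$ onto $[s_0,t_0]z$. Hence $c^J(y)=y$, and $J$ is not contractive.

Take $B=\mathbf I$ and a polytope $\mathcal W\ni\mathbf 0$ spanning $\mathcal S$. Then $J_*=J$, and Theorem 2 gives a second fixed point. ∎

**Corollary 1.** Under Assumptions 1 and 2, the fixed point is unique in each of the following cases:

1. $r\le1$. This includes controllable pairs $(A,B)$ with full-dimensional $\mathcal W$.
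2. $n\le2$.
3. Every $n$ rows of $E$ are linearly independent. □

*Proof.* If $r=1$, then $A$ acts on $\mathcal R^\perp$ as a scalar in $(-1,1)$. So the first two cases follow from Theorem 3.

A flat of codimension $k$, with $0<k<n$, needs at least $k+1$ rows in a $k$-dimensional space. In the third case, the only flats are therefore $\{\mathbf 0\}$ and $\mathbb R^n$, and both satisfy (6). ∎

## VI. Variable Disturbance Sets

In [5], the disturbance set is a polytope $\mathbb W(\epsilon^w):=\{w:Fw\le\epsilon^w\}$, and $\epsilon^w\ge\mathbf 0$ is a decision variable. If two such vectors have the same support, each of their polytopes lies in a multiple of the other. Thus $J_*$ depends on $\epsilon^w$ only through its support.

In particular, on the region $\epsilon^w>\mathbf 0$, system (4) with one precomputed set $J_*$ replaces the lower-level problem of [5] exactly. Certifying equation (1) for all supports at once is harder.

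### A. Complexity of certifying uniqueness

**Theorem 5.** Given rational $A,B,E,F$ satisfying Assumptions 1 and 2, it is coNP-complete to decide whether the fixed point is unique for every $\epsilon^w\ge\mathbf 0$. This remains true for $B=\mathbf I$ and $F=[\mathbf I\ \ {-\mathbf I}]^\top$. □

*Proof.* If uniqueness fails, it fails for some $\epsilon^w$ with entries in $\{0,1\}$. Remark 3 verifies such a witness in polynomial time.

For hardness, take a formula in conjunctive normal form with $\nu$ variables and at least one clause, all clauses being nonempty. The state has coordinates $p_1,p_2$ and $\ell_j,\bar\ell_j,q_j$ for $j=1,\dots,\nu$. The coordinates $\ell_j,\bar\ell_j$ represent the literals. With $\sigma:=\sum_jq_j$, define $A$ by
$$p_1^+=\tfrac12(p_1-p_2)+\sigma,\qquad p_2^+=\tfrac12(p_1+p_2),$$
all other coordinates of $Ax$ being zero. Then $\rho(A)=1/\sqrt2$.

For a clause $C$, let $s_C$ be the sum of its literal coordinates. The rows of $E$ are the following linear forms and their negatives:

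- *auxiliary rows* $\ell_j$, $\bar\ell_j$, $q_j+\ell_j$, $q_j+\bar\ell_j$;
- *square rows* $p_1$, $p_2$;
- *clause rows* $p_1\pm p_2\pm s_C$, with all choices of signs.

*Claim.* Let $I$ be a set of rows that is symmetric under negation. Suppose it contains the square rows, all rows of some clause, and, for each $j$, one of the pairs $\{\ell_j,q_j+\ell_j\}$ and $\{\bar\ell_j,q_j+\bar\ell_j\}$. Then $I$ is contractive.

To see this, let $y$ equal $1/(5\nu)$, $2$ and $3$ on the three types of rows. On $\{x:E_Ix\le y\}$ we have
$$|\sigma|\le2/5,\qquad|p_1|,|p_2|\le2,\qquad|p_1\pm p_2|\le3.$$
Also $p_1^++p_2^+=p_1+\sigma$ and $p_1^+-p_2^+=-p_2+\sigma$. So $E_iAx$ is at most $0$, $1.9$ and $2.4$ for the three types. Thus $I$ is closed by duality, and $c^I(y)<y$. This proves the claim, and with it Assumption 2.

Let $T$ be the set of coordinates in which the box $\mathbb W(\epsilon^w)$ has positive width. A row vanishes on the box exactly when it *avoids* $T$, that is, involves no coordinate in $T$. Call $T$ *consistent* if it consists of literal coordinates and contains no pair $\ell_j,\bar\ell_j$.

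*Case 1: $T$ is consistent.* The rows avoiding $T$ span a space containing $p_1,p_2$ and every $q_j$. Their common null space is a flat that contains the box and is annihilated by $A$. Hence $J_*$ is the set of all rows avoiding $T$.

If $T$ misses some clause, $J_*$ is contractive by the claim. If $T$ meets every clause, $J_*$ has no clause rows. Let $y$ then equal $1$ on the square rows and $0$ on the others. The set $\{x:E_{J_*}x\le y\}$ contains $[-1,1]^2\times\{\mathbf 0\}$, so $c^{J_*}(y)\ge y$. Thus $J_*$ is not contractive.

*Case 2: $T$ is not consistent.* Suppose that $J_*$ contains a nonauxiliary row $E_i$. Then $E_iA\in\mathcal S_*^\perp$ is a nonzero element of the plane spanned by the forms $p_1^+,p_2^+$. Right multiplication by $A$ preserves this plane and has no real eigenvector in it. So $\mathcal S_*^\perp$ contains the whole plane, and $p_1^+$ is a combination of rows avoiding $T$.

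The form $p_1^+$ involves $p_1,p_2$ and every $q_j$. Hence $T$ contains none of these coordinates, and for each $j$ one of $q_j+\ell_j$, $q_j+\bar\ell_j$ avoids $T$. This makes $T$ consistent, a contradiction. Therefore $J_*$ has only auxiliary rows, $E_{J_*}A=\mathbf 0$, and $J_*$ is contractive.

By Theorem 2, uniqueness fails for some $\epsilon^w$ exactly when some consistent $T$ meets every clause. That is, it fails exactly when the formula is satisfiable. ∎

### B. Enforcing uniqueness by adding normals

Normals of the form $G_iA^t$ have been used to guarantee that an RPI polytope exists [13], [14]. With a suitable horizon, they also guarantee uniqueness.

**Proposition 1.** Let $A$ be stable, and let $G$ have rank $n$. Every sufficiently large $N\ge2n$ admits a representation
$$A^N=\sum_{s=n}^{2n-1}a_sA^s,\qquad\kappa:=\sum_s|a_s|<1.$$
For any such $N$, let $E$ consist of the nonzero rows among $\pm G_iA^t$, $0\le t<N$. Then Assumption 2 holds, and the fixed point is unique for every $B$ and every polytope $\mathcal W\ni\mathbf 0$. □

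*Proof.* The remainder of $z^{N-n}$ modulo the characteristic polynomial of $A$ tends to zero, because the companion matrix is stable. The Cayley–Hamilton theorem, followed by multiplication by $A^n$, gives the representation.

Let $\mathcal S\neq\mathbb R^n$ be an invariant flat, let $J=J(\mathcal S)$, and suppose that $\mathbf 0\le y\le c^J(y)$. For $v\in\mathcal S^\perp$, put $h(v):=\max\{vx:E_Jx\le y\}$. Then $h(E_j)\le y_j\le h(E_jA)$ for all $j\in J$.

Fix $j\in J$ and write $E_j=gA^t$ with $g=\pm G_i$. We have $gA^s\in\mathcal S^\perp$ for all $s\ge\min(t,n)$. Indeed, $A$ acts on row vectors modulo $\mathcal S^\perp$, and the kernels of the powers of this action stabilize by exponent $n$. Hence
$$y_j\le h(gA^{t+1})\le\dots\le h(gA^N)\le\kappa\|y\|_\infty.$$
The last step uses sublinearity of $h$ and the presence of both signs in $E$. Zero rows satisfy the required inequalities trivially.

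So $y=\mathbf 0$ and $J$ is contractive. Taking $\mathcal S=\{\mathbf 0\}$ gives Assumption 2. Also $J_*$ is contractive for every $B$ and $\mathcal W$, so Theorem 2 applies. ∎

## VII. Examples

### A. A continuum of fixed points

Let
$$A=\frac12\begin{bmatrix}1&-1&0\\1&1&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad\mathcal W=[-1,1],$$
so that $\rho(A)=1/\sqrt2$. Let $E$ have fourteen rows, in three groups:
$$\pm x_1,\ \pm x_2;\qquad\pm x_3;\qquad\tfrac12(\pm x_1\pm x_2\pm x_3).$$
Write $[a,h,s]$ for the vector with these values on the three groups. Then
$$\mathbb X([a,h,s])=\{x:|x_1|,|x_2|\le a,\ |x_3|\le h,\ \|x\|_1\le2s\},$$
and $b(\mathbf 1)=\mathbf 1$. Direct maximization gives
$$c([a,h,s])=[\min(a,s),\,0,\,\min(a/2,s)],\qquad d=[0,1,\tfrac12].$$
The vector $\hat\epsilon=[4,1,3]$ satisfies $c(\hat\epsilon)+\mathbf 1=\hat\epsilon=b(\hat\epsilon)$. All hypotheses of [5, Theorem 1] therefore hold. Nevertheless,
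$$\epsilon=\big[a,\ 1,\ \tfrac{1+a}2\big]$$
is a fixed point for every $a\in[0,1]$. The value $a=0$ gives the minimal set, which is the segment $B\mathcal W$. The value $a=1$ gives the cuboctahedron $\mathbb X(\mathbf 1)$.

Here $J_*$ is the first group of rows, and $c^{J_*}(\mathbf 1)=\mathbf 1$. By Corollary 1, no counterexample exists in a lower dimension.

The argument in [5] replaces $d$ by $d+\delta\mathbf 1$ and exchanges the limits $k\to\infty$ and $\delta\to0^+$. In this example the perturbed fixed point is $[1+4\delta,1+\delta,1+3\delta]$, which tends to $\mathbf 1\ne\epsilon_*$. Theorem 2(f) identifies exactly when that exchange is valid.

The failure affects the design problem of [5]. Take the state as output and $\mathbb X(\mathbf 1)$ as the target set. Equation (1) then admits a perfect match, although every state reachable from the origin lies on the $x_3$-axis. The inner-inclusion guarantee of [5] is unaffected, since every fixed point defines an RPI set.

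### B. Difference and octagonal constraints

Let $n\ge3$. Let $E$ consist of the rows $\pm x_i$ and $x_i-x_j$ for $i\ne j$, with or without the rows $\pm(x_i+x_j)$. Denote the unit vectors by $e_i$.

The line $\mathcal S$ spanned by $e_2+e_3$ is a flat. The set $J(\mathcal S)$ consists of $\pm(x_2-x_3)$ and the rows involving neither $x_2$ nor $x_3$. The segment from $\mathbf 0$ to $e_1+e_2$ has the form $\mathbb X(\epsilon)$. For this segment, $e_1$ belongs to the right-hand side of (6) but not to the left-hand side.

By Theorem 4, both families of normals admit, in every dimension $n\ge3$, a system with $A^2=\mathbf 0$ that satisfies Assumption 2 and has more than one fixed point.

## VIII. Conclusions

For stable linear systems with polytopic disturbance sets containing the origin, the existence of a contractive polytope does not make the RPI fixed point unique. Given such a polytope, uniqueness holds exactly when the normals orthogonal to $\mathcal S_*$ are contractive by themselves. The minimal polytope, whenever it exists, is recovered by setting the corresponding coordinates to zero. Our arguments rely on concavity of $c$. Systems with multiplicative uncertainty, for which concavity can fail, are not covered.
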